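# Learning to Optimize, Slowly: A Sharp Threshold in the Scalar Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent who does not know what his actions do learn to optimize without experimenting? Is he helped or hurt by being unable to solve his dynamic program? We study the shadow price learner of Evans and McGough in the scalar quadratic regulator with Gaussian shocks and a stable optimal closed loop. Both coefficients of the transition equation are estimated by least squares. Let $\beta$ be the discount factor and $\rho$ the persistence of the optimally controlled state. For almost every pair of coefficients, an agent who starts at rest with generic beliefs learns the optimal rule with positive probability if $\beta\rho^2>3/4$, and with probability zero if $\beta\rho^2<3/4$. An agent who solves his estimated dynamic program exactly learns it with probability zero in both cases. The slow correction of shadow price errors can thus take the place of experimentation, provided the errors decay more slowly than $t^{-1/4}$.

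JEL Classifications: C61; D83; D84

Key Words: Learning, Bounded Optimality, Shadow Prices, Identification

## 1 Introduction

Models of bounded optimality replace the solution of a dynamic program with a routine that an ordinary agent could follow. In the shadow price learning (SP-learning) of Evans and McGough (2012), the agent forecasts the marginal value of tomorrow's state and acts on that forecast. He then uses the result to revise his valuation of today's state. Meanwhile he estimates the transition equation by regressing the next state on the current state and control.

This last regression has a difficulty. The control is a multiple of the state, so the regressors become collinear as behavior settles. The agent can learn the effect of his control only from changes in his own rule, and he never changes it on purpose. The proof of Proposition 2 in Evans and McGough (2012), which asserts local convergence to the truth, passes over this point. It treats the limiting moment matrix of state and control as invertible, and that matrix is singular. The difficulty disappears if the effect of the control is known, which, as we recall, is assumed in their later version (2018). We ask what happens when it is not known.

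The SP-learner has a source of variation that a better optimizer lacks. He corrects his shadow prices gradually, so his rule drifts even when his model of the economy stands still. Evans and McGough suggest, in their Section 4.1, that such an agent need not be worse off than one who solves his estimated problem in full. Can the drift teach him what his control does?

We answer this question for the scalar regulator with Gaussian shocks and a stable optimal closed loop. The results below hold for almost every value of the transition coefficients. The natural rate of decay of shadow price errors is $t^{-\nu}$, where $\nu=1-\beta\rho^2$.

- If $\nu>1/4$, the agent learns the optimal rule with probability zero, from any given initial condition.
- If $\nu<1/4$, and he starts at rest with generic beliefs, he learns it with positive probability. When he does, his shadow price error is of exact order $t^{-\nu}$.
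- An agent who solves his estimated program each period learns it with probability zero, whatever $\nu$ is.

We also allow the agent to damp his shadow price revisions. Damping by a factor of four or more puts every one of these problems on the favorable side of the threshold.

Identification under feedback has a long history. Lai and Robbins (1982) show that iterated least squares in a static control problem can fail with positive probability; see also Keskin and Zeevi (2018). For the regulator, Lin, Kumar and Seidman (1985) and Polderman (1986) show that beliefs consistent with the closed-loop data generally support a suboptimal rule. Kumar (1990) proves convergence of the estimates by a Bayesian embedding that goes back to Sternby (1977), and we use this device. The usual remedy is to add noise to the control. Noise of amplitude $t^{-1/4}$ gives the optimal order of regret (Mania, Tu and Recht, 2019; Simchowitz and Foster, 2020). Slow convergence of least squares learning is itself familiar from Marcet and Sargent (1995).

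The closest work is Kaji, Kandori and Yamamoto (2026a, b). They study a Gaussian regression whose regressor is chosen as a smooth function of current beliefs. They show that learning is almost surely incorrect when the action responds to revisions of the slope that the action itself cannot detect. Our result for the full optimizer is a counterpart for the regulator, and we treat it as a benchmark. The SP-learner's action has this same responsiveness, but it also depends on a slowly moving valuation. Our contribution is to show that this can reverse the conclusion, and to locate the threshold at which it does.

Section 2 presents the model and the main results. Section 3 compares the SP-learner with the full optimizer, and Section 4 gives an example. Section 5 concludes. Proofs are in the Appendix, Section 6.

## 2 Learning to optimize without experiments

### 2.1 The quadratic regulator

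The state and control are scalars, and the problem is

$$
\max\ -E_0\sum_{t\ge0}\beta^t(Rx_t^2+Qu_t^2)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+\varepsilon_{t+1}. \tag{1}
$$

Here $R,Q>0$, $0<\beta<1$, and the shocks are independent standard normals. Write $\theta^*=(A,B)$, and let $\theta=(a,b)$ denote a belief about it.

An agent who believes $\theta$, and prices a unit of tomorrow's state at $-2px_{t+1}$, chooses $u_t=f(\theta,p)x_t$. He then values a unit of today's state at $-2T(\theta,p)x_t$, where

$$
f(\theta,p)=-\frac{\beta abp}{Q+\beta b^2p},\qquad T(\theta,p)=R+\frac{\beta Qa^2p}{Q+\beta b^2p}. \tag{2}
$$

For $ab\neq0$ the map $T(\theta,\cdot)$ is increasing, concave and bounded, and it has a unique positive fixed point $P(\theta)$. The optimal rule is $F(\theta)=f(\theta,P(\theta))$. The optimal closed-loop coefficient is $\rho(\theta)=a+bF(\theta)$, which is nonzero and satisfies $\beta\rho(\theta)^2<1$. We restrict the true coefficients to the open set

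$$
\Theta=\{\theta: ab\ne0,\ |\rho(\theta)|<1\},
$$

and write $P^*,F^*,\rho$ for the values at $\theta^*$.

### 2.2 Bounded optimality

Let $z_t=(x_t,u_t)'$. The agent estimates the transition equation by recursive least squares:

$$
V_{t+1}=V_t+z_tz_t',\qquad \theta_{t+1}=\theta_t+V_{t+1}^{-1}z_t(x_{t+1}-\theta_t'z_t). \tag{3}
$$

Let $S_t$ be the upper left entry of $V_t$, and let $g_t=x_t^2/S_{t+1}$. The SP-learner sets $u_t=F_tx_t$, where

$$
F_t=f(\theta_{t-1},p_t),\qquad p_{t+1}=p_t+kg_t\big(T(\theta_{t-1},p_t)-p_t\big). \tag{4}
$$

The constant $k\in(0,1]$ measures his responsiveness. With $k=1$ this is the least squares algorithm of Evans and McGough (2012, Section 2.2), with their timing and with $H_t=-2p_t$. The two regressions are given the same initial weight $S_0$.

An *initial condition* is a list $(x_0,\theta_{-1},\theta_0,p_0,V_0)$ with $p_0>0$ and $V_0$ positive definite. Since $p_t$ stays positive, the algorithm is always well defined. We say that the agent *learns to optimize* if $F_t\to F^*$. Put

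$$
\nu=k(1-\beta\rho^2). \tag{5}
$$

The parameters $\beta,Q,R,k$ are fixed throughout, and "almost every" refers to Lebesgue measure.

**Theorem 1** *Fix any initial condition. For almost every $\theta^*\in\Theta$:*

*(a) If $\nu>1/4$, the SP-learner learns to optimize with probability zero.*

*(b) If $\nu\le1/4$, then almost surely on the event that he learns to optimize, $\theta_t\to\theta^*$ and $t^\nu(p_t-P^*)$ has a finite nonzero limit.*

**Theorem 2** *(a) Let $\theta^*\in\Theta$ have $\nu<1/4$, and let $\epsilon>0$. There is a nonempty open set of initial conditions, with beliefs within $\epsilon$ of $(\theta^*,P^*)$, from which the SP-learner learns to optimize with probability at least $1-\epsilon$.*

*(b) Fix an initial condition with $x_0=0$, $a_0b_0\ne0$ and $p_0\ne P(\theta_0)$. For almost every $\theta^*\in\Theta$ with $\nu<1/4$, he learns to optimize with positive probability.*

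The set on which $\nu=1/4$ is null, since $\rho(\theta)$ is analytic and nonconstant on each open quadrant. We therefore have a dichotomy.

**Corollary 3** *Fix an initial condition as in Theorem 2(b). For almost every $\theta^*\in\Theta$, the SP-learner learns to optimize with positive probability if and only if $k(1-\beta\rho^2)<1/4$. For $k=1$ the condition is $\beta\rho^2>3/4$. For $k\le1/4$ it always holds.*

### 2.3 Why one quarter?

Define $\bar F_t$ and $I_t$ by

$$
V_t=\begin{pmatrix}S_t&S_t\bar F_t\\ S_t\bar F_t&S_t\bar F_t^2+I_t\end{pmatrix}, \tag{6}
$$

and let $d_t=F_t-\bar F_t$. Then (3) gives

$$
\bar F_{t+1}=\bar F_t+g_td_t,\qquad I_{t+1}=I_t+(1-g_t)x_t^2d_t^2. \tag{7}
$$

Thus $\bar F_t$ is the agent's average past rule, $d_t$ is his departure from it, and $I_t$ is his information about $B$.

The following intuition is made rigorous in the Appendix. A rule that drifts like $t^{-\nu}$ supplies information of order $t^{1-2\nu}$, so one might expect a threshold at $\nu=1/2$. But the estimate of $B$ is revised in proportion to $d_t/I_t$, and $d_t$ responds to the revision. Each period, $d_t$ is in effect multiplied by one plus a shock of size $1/I_t$. Such a product collapses after about $I_t^2$ periods. From then on the estimate of $B$ moves so as to cancel the drift in the shadow price, and the rule stands still. To stay ahead of this collapse the agent needs $I_t^2\gg t$, which requires $1-2\nu>1/2$.

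## 3 Solving the dynamic program

Consider an agent who uses the same estimates (3) but solves his perceived problem exactly, as in the anticipated utility model of Kreps (1998). He sets $F_t=F(\theta_{t-1})$, with $F_t=0$ if $b_{t-1}=0$. We call him the *planner*.

**Proposition 4** *Fix any initial condition. For almost every $\theta^*\in\Theta$, the planner learns to optimize with probability zero.*

In the setting of Corollary 3, when $\nu<1/4$, the less sophisticated agent is strictly more likely to end up behaving optimally. The planner removes at once the valuation error whose slow removal would have identified $B$.

A projection facility of the usual kind does not overturn Theorem 1(a). Suppose a rule, fixed in advance, resets the estimates to admissible values when they leave some set. After the last of finitely many resets, the agent follows (3)–(4) from an initial condition that is a function of finitely many observations. These observations have a density for every $\theta^*$. By Theorem 1 and Fubini's theorem, learning with finitely many resets has probability zero for almost every $\theta^*\in\Theta$ with $\nu>1/4$. The almost sure convergence asserted in Proposition 2 of Evans and McGough (2012) thus fails in this region under Gaussian shocks. Their appendix assumes bounded shocks, which we do not treat.

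## 4 Crusoe's cistern

Suppose Crusoe keeps a cistern. The state is the gap between the water level and his target, and the control is the gap between his hauling effort and its usual level. He knows neither how fast the cistern leaks nor how much water an hour of hauling delivers.

The Riccati equation implies that $y=\sqrt\beta|\rho|$ solves

$$
y+\frac1y=\frac{1+\beta A^2+\beta RB^2/Q}{\sqrt\beta\,|A|}.
$$

For $k=1$, the condition in Corollary 3 is therefore

$$
1+\beta A^2+\beta\frac{RB^2}{Q}<\frac{7}{2\sqrt3}\sqrt\beta\,|A|. \tag{8}
$$

Take $\beta=0.95$ and $A$ close to one. The boundary is then at $\rho\approx0.889$, or $Q/(RB^2)\approx49$.

If changing his effort is costlier than this, gaps persist, and Crusoe's valuation of water depends heavily on his own earlier valuations. He corrects it slowly, and may discover along the way what hauling achieves. If effort is cheaper, his valuation settles quickly, and he almost surely never finds the optimal rule.

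## 5 Conclusion

When the effect of the control must be estimated, the speed of shadow price learning determines whether the optimal rule can be learned at all. In the scalar Gaussian regulator the critical rate is $t^{-1/4}$. A sufficiently slow agent has a chance of success that the planner lacks.

Our results do not compute that chance or compare discounted utilities. They also leave open the boundary $\nu=1/4$ and the case of several states or controls.

## 6 Appendix

Section 6.1 collects preliminaries. Section 6.2 proves the main lemma, which says that information stops accumulating if the rule and the valuation ever come nearly to rest together. Sections 6.3 and 6.4 prove the results in the text. We write $\Delta y_t=y_{t+1}-y_t$.

### 6.1 Preliminaries

With $K=Q+\beta b^2p$, completing the square gives, for every $\Phi$,

$$
R+Q\Phi^2+\beta p(a+b\Phi)^2=T(\theta,p)+K\big(\Phi-f(\theta,p)\big)^2. \tag{9}
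$$

Differentiating in $\Phi$ gives $Q\Phi+\beta bp(a+b\Phi)=K(\Phi-f)$. It follows that, at $(\theta^*,P^*)$,

$$
T_p=\beta\rho^2,\quad T_\theta=2\beta P^*\rho\,(1,F^*),\quad f_p=-\frac{\beta B\rho}{K}\ne0,\quad \gamma:=f_b-F^*f_a=-\frac{\beta P^*\rho}{K}\ne0. \tag{10}
$$

We treat both agents together through Section 6.3. For the planner, replace $f(\theta,p)$ by $F(\theta)$ and hold $p_t$ constant. The value of $\gamma$ is unchanged, because $\nabla P$ is proportional to $T_\theta$ and hence orthogonal to $(-F^*,1)$.

From (6),

$$
V_t^{-1}=\frac1{S_t}\binom10\binom10'+\frac1{I_t}\binom{-\bar F_t}{1}\binom{-\bar F_t}{1}',\qquad I_t\le C+\sum_{s<t}x_s^2(F_s-F^*)^2. \tag{11}
$$

The inequality holds because $I_t$ is the minimum over $\Phi$ of $(-\Phi,1)V_t(-\Phi,1)'$.

**Bayesian embedding.** Let $\mathbb P$ be the law under which $\theta^*\sim N(\theta_0,V_0^{-1})$, independently of the shocks. A $\mathbb P$-null event is null given $\theta^*$ for almost every $\theta^*$. So we may work under $\mathbb P$ through Section 6.3.

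Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. The variables $V_{t+1},p_{t+1},F_{t+1},d_{t+1}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the law of $\theta^*$ is $N(\theta_t,V_t^{-1})$. The forecast error is $v_{t+1}=x_{t+1}-\theta_t'z_t=\sigma_t\zeta_{t+1}$, where $\sigma_t^2=1+x_t^2/S_t+x_t^2d_t^2/I_t$ and $\zeta_{t+1}$ is standard normal and independent of $\mathcal F_t$. Hence

$$
\Delta\theta_t=\frac{x_t\zeta_{t+1}}{\sigma_t}\left[\frac1{S_t}\binom10+\frac{d_t}{I_t}\binom{-\bar F_t}{1}\right]. \tag{12}
$$

By martingale convergence, $\theta_t\to\theta_\infty$, and the law of $\theta^*$ given $\mathcal F_\infty$ is $N(\theta_\infty,\lim V_t^{-1})$.

**Lemma 5** *Up to null sets, the event $\{\theta^*\in\Theta,\ F_t\to F^*\}$ equals*

$$
\mathcal E=\{I_t\to\infty,\ \theta_\infty\in\Theta,\ F_t\to F(\theta_\infty)\}\in\mathcal F_\infty .
$$

*On $\mathcal E$ we have $\theta_\infty=\theta^*$ and $S_t/t\to1/(1-\rho^2)$. For the SP-learner, $p_t\to P^*$ on $\mathcal E$.*

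*Proof.* On the first event, $x_{t+1}=(\rho+o(1))x_t+\varepsilon_{t+1}$. Comparison with the AR(1) process having coefficient $\rho$ and the same shocks gives the limit of $S_t/t$. Hence $\bar F_t\to F_\infty:=\lim F_t$.

Suppose $I_t$ is bounded. By (11), the conditional law of $\theta^*$ is then atomless on a line $\{a+bF_\infty=r\}$. At most one point of $\Theta$ on this line has $F(\theta)=F_\infty$. Indeed, such a point has $r\ne0$, $P(\theta)=(R+QF_\infty^2)/(1-\beta r^2)$ and $QF_\infty+\beta bP(\theta)r=0$, which determines $b$. So this case is null.

If $I_t\to\infty$ and $F_t$ converges, then $S_t\to\infty$ by (7), and $V_t^{-1}\to0$. So $\theta^*=\theta_\infty$, and the two events agree. Finally, $p_t=-QF_t/[\beta b_{t-1}(a_{t-1}+b_{t-1}F_t)]\to P^*$. ∎

Write $y_t=\tilde O(c_t)$ if, for some finite random $n$, we have $|y_t|\le(\log t)^nc_t$ for all large $t$. Let $\omega_t=I_t/S_t$ and $m_t=a_t-A+(b_t-B)\bar F_t$. On $\mathcal E$, Gaussian tail bounds and the stability of the limiting closed loop give

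$$
x_t^2=O(\log t),\qquad \zeta_t,\ v_t,\ \Delta I_t=\tilde O(1),\qquad g_t,\ \Delta\bar F_t,\ \Delta p_t=\tilde O(1/t),\qquad \omega_t\to0. \tag{13}
$$

The variable $(\theta_t-\theta^*)'V_t(\theta_t-\theta^*)=S_tm_t^2+I_t(b_t-B)^2$ is chi-squared with two degrees of freedom. By Borel–Cantelli it is $O(\log t)$, so

$$
m_t=\tilde O(t^{-1/2}),\qquad b_t-B=\tilde O(I_t^{-1/2}). \tag{14}
$$

Since $I_t/I_{t-1}=\tilde O(1)$, equation (12) also gives

$$
|\Delta\theta_{t-1}|=\tilde O\big(\sqrt{\Delta I_{t-1}}/I_t+1/t\big). \tag{15}
$$

For the SP-learner, put $r_t=a_{t-1}+b_{t-1}\bar F_t$ and $K_t=Q+\beta b_{t-1}^2p_t$, and define the *valuation gap*

$$
w_t=R+Q\bar F_t^2+\beta p_tr_t^2-p_t.
$$

By (9),

$$
T(\theta_{t-1},p_t)-p_t=w_t-K_td_t^2. \tag{16}
$$

For the planner put $w_t=0$.

**Lemma 6** *Almost surely on $\mathcal E$, for each $0<\mu<\min\{\nu,1/2\}$ there is an $n$ such that, for all $t\ge s\ge n$,*

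$$
|w_t|\le(\log t)^n\Big[(s/t)^\mu\big(|w_s|+s^{-1/2}\big)+\sum_{j=s}^{t-1}(j/t)^\mu\,\frac{\Delta I_j+\Delta I_{j-1}}{j}\Big]. \tag{17}
$$

*Proof.* We have $(1,\bar F_t)V_t^{-1}=(1,0)/S_t$ and $\Delta\theta_{t-1}=V_t^{-1}z_{t-1}v_t$. Therefore

$$
\Delta r_t=x_{t-1}v_t/S_t+b_tg_td_t=\tilde O(1/t).
$$

Expand $w$ to first order in $(\bar F,r,p)$, and use (16) and $Q\bar F_t+\beta b_{t-1}p_tr_t=-K_td_t$. This gives

$$
\Delta w_t=-k(1-\beta r_t^2)g_tw_t+\frac{2\beta p_tr_tx_{t-1}v_t}{S_t}+O\big(g_td_t^2+g_t|d_t||\Delta b_{t-1}|\big)+\tilde O(t^{-2}).
$$

By (7) and (15), the last two terms are $\tilde O\big((\Delta I_t+\Delta I_{t-1})/t+t^{-2}\big)$.

The second term is $\zeta_t$ times a predictable coefficient of order $\tilde O(1/t)$. For $n$ large, the series of these terms with weights $t^{1/2}(\log t)^{-n}$ has finite conditional variance, and so converges. Summation by parts shows that the unweighted tail sum $M_t$, taken from date $t$ on, is $\tilde O(t^{-1/2})$. So $\tilde w_t=w_t+M_t$ satisfies

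$$
\tilde w_{t+1}=\big(1-(\nu+o(1))g_t\big)\tilde w_t+\tilde O\big((\Delta I_t+\Delta I_{t-1})/t+t^{-3/2}\big).
$$

Eventually the coefficient lies between zero and $(1-g_t)^\mu=(S_t/S_{t+1})^\mu$. Iterating, and using $S_t\asymp t$, gives (17). ∎

### 6.2 The main lemma

Define the $\mathcal F_t$-measurable variable

$$
D_t=\sqrt{I_t}\,\big(|d_t|+|d_{t+1}|+|w_t|+t^{-1/2}+I_t/t\big).
$$

**Lemma 7** *Almost surely on $\mathcal E$, for every $\eta>0$, we have $D_t>t^{-\eta}$ for all large $t$.*

*Proof.* It suffices to work on the part of $\mathcal E$ where $\theta^*$ lies in a fixed compact subset of $\Theta$. Fix $\mu\in(0,1/2)$ below the minimum of $\nu$ on that set. We may assume $\eta\le\mu$. Fix $\alpha\in(0,1)$ with $\alpha\eta>4(1-\alpha)$.

*Step 1: a multiplicative recursion.* Near $(\theta^*,P^*,F^*,0)$ define the smooth functions

$$
\psi=\frac{f_a}{f_b-\bar Ff_a},\qquad \Psi(\theta,p,\bar F,\omega)=f(\theta,p)-\bar F+\omega\psi .
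$$

Let $X_t=(\theta_{t-1},p_t,\bar F_t,\omega_t)$ and $\psi_t=\psi(X_t)$. Put

$$
e_t=\Psi(X_t)=d_t+\omega_t\psi_t,\qquad \gamma_t=\Psi_b(X_{t+1})-\bar F_t\Psi_a(X_{t+1}),\qquad \xi_{t+1}=\frac{\gamma_tx_t\zeta_{t+1}}{I_t\sigma_t}.
$$

Set these variables to zero at dates where they are undefined. Then $e_{t+1}$ and $\gamma_t$ are $\mathcal F_t$-measurable, and $\gamma_t\to\gamma$ on $\mathcal E$.

We pass from $X_{t+1}$ to $X_{t+2}$ one argument at a time. By (12) and $d_t/I_t=e_t/I_t-\psi_t/S_t$,

$$
\nabla_\theta\Psi(X_{t+1})\cdot\Delta\theta_t=\xi_{t+1}e_t+\frac{x_t\zeta_{t+1}}{\sigma_tS_t}\big(\Psi_a(X_{t+1})-\gamma_t\psi_t\big).
$$

By the definition of $\psi$, the last bracket is $O(|\Delta\theta_{t-1}|+|\Delta p_t|+\omega_{t+1})$. The Taylor remainder in $\theta$ is $O(|\Delta\theta_t|^2)=O(\xi_{t+1}^2e_t^2)+\tilde O(t^{-2})$.

The change in $\bar F$ contributes $-g_{t+1}e_{t+1}+O(g_{t+1}\omega_{t+1})$. The changes in $p$ and $\omega$ are controlled by (16) and by $\Delta\omega_t=\Delta I_t/S_{t+1}-g_t\omega_t$. Altogether,

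$$
e_{t+2}=(1-g_{t+1})e_{t+1}+\xi_{t+1}e_t+O(\xi_{t+1}^2e_t^2)+\tilde O(\phi_t), \tag{18}
$$

where

$$
\phi_t=\frac1t\Big(|w_{t+1}|+\Delta I_{t+1}+\frac{\sqrt{\Delta I_{t-1}}}{I_t}+\frac{I_{t+1}}t\Big).
$$

On $\mathcal E$ we have $e_t\to0$ and $\xi_{t+1}e_t=\gamma_t\Delta b_t+\tilde O(1/t)\to0$. So the quadratic term in (18) is $o(1)\min\{|\xi_{t+1}|,\xi_{t+1}^2\}|e_t|$.

*Step 2: contraction of a fractional power.* Let $\|(y,y')\|=\max\{|y|,4|y-y'|\}$. We claim there are $c_0,C_0>0$, depending only on $\alpha$, with the following property. If $\|(y,y')\|=1$, $0\le g\le1/100$ and $0\le h\le c_0\min\{|\xi|,\xi^2\}$, then

$$
\big(\|((1-g)y+\xi y',\,y)\|+h\big)^\alpha\le\Lambda:=1+\ell\xi-c_0\xi^2+C_0\xi^2\mathbf 1_{\{|\xi|>1/20\}}.
$$

Here $\ell=\alpha y'/y$ if $|y|\ge1/2$, and $\ell=0$ otherwise.

To see this, note that $|y'|\le5/4$. If $|\xi|\le1/20$, then $4|\xi y'-gy|\le0.29$. If also $|y|\ge1/2$, then $y'/y\in[1/2,3/2]$ and the norm is at most $1+\xi y'/y$. The claim follows from the strict concavity of the power. If instead $|y|<1/2$, the norm is at most $9/16$, and the claim is immediate. For $|\xi|>1/20$ the left side is $O(1+|\xi|)$, and we take $C_0$ large. Note that $\Lambda\ge0$.

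Put $Y_t=\|(e_{t+1},e_t)\|$. Let $\Lambda_{t+1}$ be $\Lambda$ evaluated at $\xi_{t+1}$ and $(e_{t+1},e_t)/Y_t$, with $\ell=0$ if $Y_t=0$. By (18) and the subadditivity of the power, for some $n$ and all large $t$,

$$
Y_{t+1}^\alpha\le\Lambda_{t+1}Y_t^\alpha+\big((\log t)^n\phi_t\big)^\alpha. \tag{19}
$$

Given $\mathcal F_t$, the variable $\xi_{t+1}$ is centered normal with variance $\gamma_t^2x_t^2/(I_t\sigma_t)^2$. Along dates with $|x_t|\le M$, this variance tends to zero and $\sigma_t\to1$. Hence there are constants $c,C>0$ such that, for every fixed $M$ and all large $t$,

$$
\mathbb E[\Lambda_{t+1}\mid\mathcal F_t]\le\begin{cases}1-8cx_t^2/I_t^2,&|x_t|\le M,\\ 1+Cx_t^2/I_t^2,&|x_t|>M.\end{cases} \tag{20}
$$

*Step 3: large states.* Let $U_t=(C+2c+1)x_t^2\mathbf 1_{\{|x_t|>M\}}-cx_t^2$. We claim that $M$ can be fixed so that, for some $n$,

$$
\sum_{j=s}^tU_j\le n\log s\qquad\text{for all }t\ge s\ge n. \tag{21}
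$$

Eventually $|A+BF_j|\le\bar\rho$, for a constant $\bar\rho<1$. The function $\Gamma(x)=(2x^2-M^2)_+$ is convex and dominates $x^2\mathbf 1_{\{|x|>M\}}$. So

$$
\Gamma(x_{j+1})\le\bar\rho\,\Gamma(x_j)+(1-\bar\rho)\,\Gamma\big(\varepsilon_{j+1}/(1-\bar\rho)\big).
$$

Also $\varepsilon_j^2\le2x_j^2+2x_{j-1}^2$. Summing these inequalities and using $x_s^2=O(\log s)$ gives

$$
\sum_{j=s}^tU_j\le O(\log s)+\sum_{j=s+1}^t\Big[(C+2c+1)\,\Gamma\Big(\frac{\varepsilon_j}{1-\bar\rho}\Big)-\frac c4\varepsilon_j^2\Big].
$$

The summands on the right are i.i.d. and have an exponential moment. Their mean is negative for $M$ large. The supremum of their partial sums therefore has an exponential tail, and Borel–Cantelli gives (21).

*Step 4: information stops growing.* On the event under study there is an $n$ such that, from date $n$ on, (17) and (19)–(21) hold, together with

$$
S_t\ge t/n,\qquad g_t\le1/2,\qquad |\psi_t|\le n,\qquad \Delta I_t\le(\log t)^n .
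$$

Fix $n$, and let $\mathcal E_n$ be the corresponding part of $\mathcal E$. Each of these inequalities involves only the observations.

Let $\tau$ be the first date $t\ge N$ with $I_t\ge N$ and $D_t\le t^{-\eta}$. It is enough to prove that $\mathbb P(\mathcal E_n\cap\{\tau<\infty\})\to0$ as $N\to\infty$. Below, $o(\cdot)$ refers to this limit and is deterministic.

Condition on $\mathcal F_\tau$, and put $J=I_\tau$. For $t\ge\tau$, let $G_t\in\mathcal F_t$ be the event that $I_t\le2J$ and that all the listed inequalities involving only $x_0,\dots,x_t$ hold.

On $G_{t+1}$, apply (17) with $s=\tau$. Since $D_\tau\le\tau^{-\eta}$ and $\eta\le\mu$, we obtain $|w_{t+1}|=O\big((\log t)^nt^{-\eta}J^{-1/2}\big)$. We now sum the four parts of $t^{\eta/2}(\log t)^n\phi_t\mathbf 1_{G_{t+1}}$ over $t\ge\tau$. Up to factors $\tau^{o(1)}$, they contribute at most

$$
\tau^{-\eta/2}J^{-1/2},\qquad \tau^{\eta/2}J/\tau,\qquad \tau^{\eta/2-1/2}J^{-1/2},\qquad \tau^{\eta/2}J/\tau .
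$$

For the second part, the increments $\Delta I_{t+1}$ sum to at most $J$, except for the last one, which is polylogarithmic. For the third we used Cauchy–Schwarz. Since $J/\tau\le\tau^{-\eta}J^{-1/2}$, the total is at most $J^{-1/2}$ for $N$ large.

Put $\pi_t=(t+1)^{\alpha\eta/4}\big((\log t)^n\phi_t\big)^\alpha\mathbf 1_{G_{t+1}}$. Hölder's inequality and the choice of $\alpha$ give

$$
\sum_{t\ge\tau}\pi_t=O(J^{-\alpha/2})\Big(\sum_{t\ge\tau}t^{-\alpha\eta/(4(1-\alpha))}\Big)^{1-\alpha}=o(J^{-\alpha/2}). \tag{22}
$$

Define

$$
Z_\tau=\tau^{\alpha\eta/4}Y_\tau^\alpha,\qquad Z_{t+1}=\Lambda_{t+1}e^{-U_t/J^2}Z_t+\pi_t .
$$

On $G_\tau$ we have $Y_\tau\le\tau^{-\eta+o(1)}J^{-1/2}$, so $Z_\tau=o(J^{-\alpha/2})$.

Take $N$ so large that $J\ge M$ and $n/J^2\le\alpha\eta/4$. Then (21) gives $\exp(\sum_{j=s}^tU_j/J^2)\le s^{\alpha\eta/4}$. Iterate (19) and compare with $Z_t$ term by term. On $G_t$ this yields

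$$
Z_t\ge Y_t^\alpha\max\{1,e^{U_t/J^2}\}\ge Y_t^\alpha\max\{1,x_t^2/J^2\}. \tag{23}
$$

By (20), on $G_t$ we also have $\mathbb E[\Lambda_{t+1}e^{-U_t/J^2}\mid\mathcal F_t]\le e^{-cx_t^2/J^2}$. Consequently

$$
Z_t\mathbf 1_{G_t}+\sum_{s=\tau}^{t-1}\big(1-e^{-cx_s^2/J^2}\big)Z_s\mathbf 1_{G_s}+\mathbb E\Big[\sum_{s\ge t}\pi_s\,\Big|\,\mathcal F_t\Big]
$$

is a nonnegative supermartingale with initial value $o(J^{-\alpha/2})$. By the maximal inequality, with probability $1-o(1)$ it stays $o(J^{-\alpha/2})$ forever.

In that case (23) gives $Y_t\le J^{-1/2}$ on $G_t$. Since $1-e^{-cy}\ge(1-e^{-c})\min\{1,y\}$, it also gives

$$
\sum_tx_t^2Y_t^2\mathbf 1_{G_t}\le J^{-(2-\alpha)/2}\,J^2\sum_t\min\{1,x_t^2/J^2\}Z_t\mathbf 1_{G_t}=o(J).
$$

Moreover, $x_t^2/S_t^2\le2(1/S_t-1/S_{t+1})$ on $G_t$, so $\sum_tx_t^2\omega_t^2\mathbf 1_{G_t}=O(J^2/\tau)=o(J)$. Since $|d_t|\le\frac54Y_t+n\omega_t$, we conclude that $\sum_tx_t^2d_t^2\mathbf 1_{G_t}<J$.

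By (7), $I_t$ can then never exceed $2J$ unless one of the listed inequalities fails. This is impossible on $\mathcal E_n$, where $I_t\to\infty$. Hence $\mathbb P(\mathcal E_n\cap\{\tau<\infty\})=o(1)$. ∎

### 6.3 Proofs of Theorem 1 and Proposition 4

We work on $\mathcal E$ and discard null sets. Write $y_t\precsim t^{-a}$ if $y_t=O(t^{-a+\epsilon})$ for every $\epsilon>0$. Let

$$
\chi=\min\Big\{\frac12,\ \liminf_{t\to\infty}\frac{\log I_t}{\log t}\Big\}.
$$

Let $q_t=p_t-P^*$ for the SP-learner, and $q_t=0$ for the planner.

*Step 1: $\chi>0$.* By (13) and (15),

$$
|\Delta d_s|=\tilde O\big(\sqrt{\Delta I_{s-1}}/I_s+1/s\big). \tag{24}
$$

With (7), this gives $\sum_{t/2\le s<t}x_s^2(d_s^2+d_{s+1}^2)=\tilde O(I_t)$. The weights $x_s^2$ in this range sum to order $t$. So for every large $t$ there is a date $s\in[t/2,t)$ with

$$
D_s\le\tilde O(I_t/\sqrt t)+\sqrt{I_t}\,|w_s|. \tag{25}
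$$

If $\chi=0$, choose a sequence of dates $t$ with $I_t=t^{o(1)}$. Lemma 6, applied from a fixed starting date, gives $w_s=\tilde O(t^{-\mu}I_t)$. Then (25) contradicts Lemma 7.

*Step 2: the shadow price error.* By (14), $\theta_t-\theta^*\precsim t^{-\chi/2}$. For the SP-learner, Taylor's formula and (10) give

$$
k\big(T(\theta_{t-1},p_t)-p_t\big)=-(\nu+O(q_t))q_t+h_t, \tag{26}
$$

where

$$
h_t=O\big(|m_{t-1}|+|\bar F_{t-1}-F^*||b_{t-1}-B|+|\theta_{t-1}-\theta^*|^2\big).
$$

The error in the estimate of $B$ enters only at second order.

As a first bound, $h_t\precsim t^{-\chi/2}$. Iterating (4) gives $q_t\precsim t^{-\kappa}$, where $\kappa=\min\{\nu,\chi/2\}$. The same bound then holds for $F_t-F^*$ and for its weighted average $\bar F_t-F^*$. This improves the first bound to $h_t\precsim t^{-\kappa-\chi/2}$.

Let $\Pi_t$ be the product of the factors $1-(\nu+O(q_s))g_s$ from a fixed late date up to $t-1$. Since $\sum g_s(g_s+|q_s|)<\infty$, the ratio $\Pi_t/t^{-\nu}$ has a positive limit. Also

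$$
q_t/\Pi_t=\text{const}+\sum_{s<t}g_sh_s/\Pi_{s+1},\qquad g_sh_s/\Pi_{s+1}\precsim s^{-1+\nu-\kappa-\chi/2}.
$$

If $\nu>\chi/2$, it follows that $q_t\precsim t^{-\min\{\nu,\chi\}}$. If $\nu\le\chi/2$, the series converges, so $t^\nu q_t$ has a finite limit. When that limit is zero, summing the tail gives $q_t\precsim t^{-\nu-\chi/2}$. Thus one of the following holds:

(I) $\nu\le\chi/2\le1/4$, and $t^\nu q_t$ has a finite nonzero limit.

(II) $q_t=O(t^{-\chi/2-\eta})$ for some $\eta>0$.

The planner is always in case (II). Both Theorem 1 and Proposition 4 follow once we show that case (II) is null.

In case (II), $F_t-F^*$ and $\bar F_t-F^*$ are $\precsim t^{-\chi/2}$. By (16) and (26), after reducing $\eta$,

$$
w_t=O(t^{-\chi/2-\eta}). \tag{27}
$$

*Step 3: case (II) with $\chi<1/2$.* Apply (25) and (27) along dates with $I_t=t^{\chi+o(1)}$. We obtain $D_s\precsim t^{\chi-1/2}+t^{-\eta}$, which contradicts Lemma 7.

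*Step 4: case (II) with $\chi=1/2$.* The bound in (11) gives $I_t\precsim t^{1/2}$, so $I_t=t^{1/2+o(1)}$. By (24), $\Delta d_t\precsim t^{-1/2}$. At any date with $d_td_{t+1}\le0$, we would have $D_t\precsim t^{-1/4}+t^{-\eta}$. By Lemma 7, $d_t$ therefore has a constant sign $\iota\in\{-1,1\}$ from some date on.

Let $N_t=\sqrt{I_t}(b_t-B)$, which is standard normal given $\mathcal F_t$. Expanding $f$, and using (14), (15) and (II), gives

$$
F_t-F^*=\frac{\gamma N_t+o(1)}{\sqrt{I_t}}. \tag{28}
$$

By (7), $\bar F_t$ eventually converges monotonically to $F^*$, so $|d_t|\ge\iota(F_t-F^*)$. Hence

$$
\sqrt{I_t}\,|d_t|\ge\iota\gamma N_t-o(1). \tag{29}
$$

We claim that $\sqrt{I_t}|d_t|\to\infty$. Fix an integer $n$ and a sign $\varsigma$. Let $G$ be the part of the present event on which $\varsigma\iota\gamma\ge1/n$ and $\sqrt{I_t}|d_t|\le n$ infinitely often. Since $\theta^*=\theta_\infty$ on $\mathcal E$, we may take $G\in\mathcal F_\infty$. Let $\tau_j$ be the first $t\ge j$ with $\sqrt{I_t}|d_t|\le n$, and put

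$$
L_j=\{\tau_j<\infty,\ \varsigma N_{\tau_j}>n^2+1\}.
$$

By (29), $\mathbb P(G\cap L_j)\to0$. On the other hand, given $\mathcal F_{\tau_j}$ and $\tau_j<\infty$, the event $L_j$ has a fixed probability $p>0$. Approximating $G$ by events in $\mathcal F_i$ shows that $\mathbb P(G\cap L_j)\to p\,\mathbb P(G)$. So $G$ is null, which proves the claim.

By the claim and (7), $x_s^2/I_s=o(1)\Delta I_s$. Substituting this and (28) into (11) gives

$$
I_t\le C+\sum_{s<t}o(1)\,(N_s^2+1)\Delta I_s .
$$

Thus $I_t^{-1}\sum_{s<t}N_s^2\Delta I_s\to\infty$. Since $I_{t+1}/I_t\to1$, it follows that

$$
W_L:=\frac1L\sum_sN_s^2\,\Delta I_s\,\mathbf 1_{\{I_{s+1}\le L\}}\to\infty\qquad\text{as }L\to\infty.
$$

But $I_{s+1}$ is $\mathcal F_s$-measurable, so $\mathbb EW_L\le1$. By Fatou's lemma the present event is null. ∎

### 6.4 Proof of Theorem 2

We now fix $\theta^*\in\Theta$ with $\nu<1/4$ and work conditionally on it. Write $\|y\|_V^2=y'Vy$. Call an initial condition *$\delta$-good of size $n$* if $S_0=n$ and

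$$
\begin{gathered}
|x_0|<1,\qquad \lambda_{\min}(V_0)>\sqrt n\log n,\qquad \operatorname{tr}V_0<n^2,\qquad n^{-\nu}<|q_0|<\delta,\\
\|\theta_0-\theta^*\|_{V_0}^2<\log n,\qquad |\theta_{-1}-\theta^*|<n^{-1/4}\log n .
\end{gathered}
$$

**Lemma 8** *For all sufficiently small $\delta>0$, the probability of learning to optimize from a $\delta$-good initial condition of size $n$ tends to one, uniformly, as $n\to\infty$.*

*Proof.* We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For adapted regressors and standard normal shocks, it says that with probability at least $1-1/n$,

$$
\Big\|\sum_{s<t}z_s\varepsilon_{s+1}\Big\|^2_{V_t^{-1}}\le\log\frac{\det V_t}{\det V_0}+2\log n\qquad\text{for all }t.
$$

With probability tending to one, we also have $|\varepsilon_t|\le\log(n+t)$ and $\sum_{s\le t}\varepsilon_s^2\ge t/2-n$ for all $t$. Work on these events.

Fix $\bar\rho\in(|\rho|,1)$. We prove by induction that

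$$
\lambda_{\min}(V_s)\ge\sqrt{S_s},\qquad \frac12\le\frac{q_sS_s^\nu}{q_0n^\nu}\le2,\qquad |A+BF_s|\le\bar\rho . \tag{30}
$$

These hold at $s=0$ for $\delta$ small and $n$ large. Suppose they hold for all $s\le t$. Constants below do not depend on $t$, $n$ or $\delta$.

The bounds on the shocks, with $\varepsilon_s^2\le2x_s^2+2x_{s-1}^2$, give $S_s\ge c(n+s)$ and $x_s=O(\log S_s)$. From (3),

$$
V_s(\theta_s-\theta^*)=V_0(\theta_0-\theta^*)+\sum_{j<s}z_j\varepsilon_{j+1}. \tag{31}
$$

Hence $\|\theta_s-\theta^*\|_{V_s}^2=O(\log S_s)$. It follows that $\theta_s-\theta^*$ and $\theta_{s-1}-\theta^*$ are $O(S_s^{-1/4}\log S_s)$.

Since $|q_s|\ge S_s^{-\nu}/2$, expanding (4) gives

$$
\log\frac{q_{s+1}S_{s+1}^\nu}{q_sS_s^\nu}=O\Big(g_s\big(g_s+|q_s|+S_s^{\nu-1/4}\log S_s\big)\Big).
$$

We have $|q_s|\le2\delta(n/S_s)^\nu$, and $\sum_sg_sS_s^{-a}=O(n^{-a})$ for each fixed $a>0$. Because $\nu<1/4$, the displayed terms sum to $O(\delta)+o(1)$. This proves the second part of (30) at $t+1$, and the third follows by continuity.

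The same estimates show that, for $s\le t$,

$$
\frac13\le\frac{F_s-F^*}{f_p\,q_0(n/S_s)^\nu}\le3 .
$$

Let $S=S_{t+1}$ and $L=18^{1/\nu}$. If $S<2Ln$, the first part of (30) at $t+1$ follows from the assumption on $V_0$.

Otherwise, consider the dates with $S_s\in[S/2,S)$ and the dates with $S_s\in[S/(2L),S/L)$. The values of $x_s^2$ in each group sum to at least $cS$. The values of $F_s$ in the two groups are bounded, and they are separated by a gap of at least $2|f_p|S^{-\nu}$. So for any unit vector $(y_1,y_2)$, we have $|y_1+y_2F_s|\ge cS^{-\nu}$ throughout at least one group. Hence

$$
\lambda_{\min}(V_{t+1})\ge cS^{1-2\nu}\ge\sqrt S
$$

for $n$ large, again because $\nu<1/4$. This completes the induction. Since $S_t\to\infty$, we obtain $\theta_t\to\theta^*$, $q_t\to0$ and $F_t\to F^*$. ∎

Part (a) follows. Take $\delta<\epsilon$, and use a small neighborhood of the initial condition with $x_0=0$, $\theta_{-1}=\theta_0=\theta^*$, $q_0=\delta/2$ and $V_0$ equal to $n$ times the identity.

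For part (b), we construct a finite path of states that leads to a $\delta$-good condition of arbitrarily large size. This suffices. Goodness is an open condition, the algorithm is continuous in the path, and finite paths have an everywhere positive density.

Let $L$ be a large constant, chosen below, and let $X\to\infty$. Set $x_{t+1}=X$ whenever $|x_t|\le1$ and $S_{t+1}<LX^2$. Set $\varepsilon_{t+1}=0$ at all other dates. There are at most $L+1$ impulses, the first being $x_1=X$.

Since $x_0=0$, we have $\theta_1=\theta_0$ and $p_1=p_0$. Also

$$
p_2\to p_0+k\big(T(\theta_0,p_0)-p_0\big)\ne p_0 .
$$

So $F_1=f(\theta_0,p_0)$ differs from the limit of $F_2=f(\theta_0,p_2)$. Exclude the null set of $\theta^*$ on which $A+BF_1=0$. Then $x_1$ and $x_2$ are both of order $X$, and $\lambda_{\min}(V_3)\ge cX^2$.

While $F_t$ is bounded, each impulse contributes $O(X)$ to the sum in (31). Near $\theta^*$ the functions $T(\theta,\cdot)$ are uniformly bounded, so $p_t$ and $F_t$ stay bounded. By induction, for all $t\ge3$,

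$$
|\theta_t-\theta^*|=O(1/X),\qquad \|\theta_t-\theta^*\|_{V_t}=O(1).
$$

As $X\to\infty$, the estimate $\theta_2$ tends to an affine function of $\theta^*$, and $g_2,g_3$ tend to rational functions of $\theta^*$. So $p_4$ tends to a rational function $\bar p(\theta^*)$. The value $P^*$ solves

$$
\beta B^2P^2+(Q-\beta QA^2-\beta RB^2)P-QR=0.
$$

The discriminant of this equation is

$$
\big[Q(1-\sqrt\beta A)^2+\beta RB^2\big]\big[Q(1+\sqrt\beta A)^2+\beta RB^2\big],
$$

which is not the square of a rational function. Hence $\bar p(\theta^*)\ne P^*$ outside a null set, which we also exclude.

By concavity, every chord of $T(\theta^*,\cdot)$ through $P^*$ has slope in $[0,1-R/P^*]$. For $t\ge4$, therefore, $q_{t+1}=\varrho_tq_t+O(g_t/X)$, where

$$
1-g_t\le\varrho_t\le1-(kR/P^*)g_t .
$$

Along our path $x_t^2=O(S_t)$ for $t\ge2$, so $g_t$ is bounded away from one. It follows that, for some $c>0$ independent of $L$,

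$$
|q_4|\,\frac{S_4}{S_t}-O(1/X)\le|q_t|\le|q_4|\Big(\frac{S_4}{S_t}\Big)^c+O(1/X). \tag{32}
$$

Since $S_4\asymp X^2$, we can fix $L$ so that, for $X$ large, $|q_t|<\delta/2$ once $S_t\ge LX^2$. That level is reached in finite time, because each earlier period either adds more than one to $S_t$ or triggers an impulse.

From then on the closed loop is uniformly stable and there are no shocks. So $x_t$ decays geometrically, and $S_t$ remains of order $X^2$. Stop when $|x_t|<1$. By (32), $|q_t|$ is bounded away from zero as $X\to\infty$. The condition reached is therefore $\delta$-good, of size $n\asymp X^2$, and Lemma 8 completes the proof. ∎
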